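\documentclass[aps,notitlepage,pra,nofootinbib]{revtex4-1}
\usepackage{amsmath,amssymb,amsthm,bbm}
\usepackage{hyperref}

\newcommand\Tr{\operatorname{Tr}}
\newcommand\E{\mathbb{E}}
\newcommand\one{\mathbbm{1}}
\newcommand\re{\operatorname{Re}}
\newcommand\BKF{B_{\mathrm{KF}}}
\newcommand\Bp{B_{\mathrm{pair}}}
\newcommand\Bk{B_{\mathrm{ker}}}
\newcommand\Br{B_{\mathrm{root}}}
\newcommand\Bm{B_{\mathrm{mom}}}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\begin{document}

\title{Provably near-optimal quantum tomography: explicit bounds within a factor of $3/2$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give an explicit upper bound on the average fidelity of any quantum state estimator that determines the optimal infidelity to within a factor of $3/2$, for every distribution of states in every dimension. An explicit estimator meets the same guarantee. The bound is never weaker than the super-fidelity bound of Kueng and Ferrie, which we show can miss the optimal infidelity by an arbitrarily large factor, already for qutrits. It is exact for qubits, pure states, commuting states and pairs of states, and asymptotically exact for posteriors that concentrate at a state of full rank. We also determine the exact worst-case performance of the Bayesian mean estimator in each dimension.
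\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

A Bayesian tomography experiment ends with a posterior distribution over quantum states, from which a single state has to be reported. To judge the report, one needs to know how well the best possible one would have done. Good experiments reach fidelities close to one, so a useful benchmark must get the \emph{infidelity} right up to a small factor.

Let $\mathcal S$ be the set of density matrices on $\mathbb C^d$, with $d\geq2$, and let $\|\cdot\|_k$ denote the Schatten norms. The fidelity of two states is
\begin{equation}
F(\rho,\sigma)=\|\sqrt\rho\sqrt\sigma\|_1^2 .
\end{equation}
Let $\mu$ be a Borel probability measure on $\mathcal S$. Under the expectation $\E$, the states $\rho$ and $\rho'$ are always independent samples from $\mu$. We want to determine
\begin{equation}\label{eq:problem}
f_\star=\max_{\sigma\in\mathcal S}f(\sigma),\qquad f(\sigma)=\E\,F(\rho,\sigma).
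\end{equation}
When $\mu$ is a posterior, a maximizer is a Bayes estimator. Our bounds hold for all $\mu$, and therefore for all priors, measurements and data.

The main theorem of Kueng and Ferrie \cite[Theorem 3]{KF} states that
\begin{equation}\label{eq:KF}
f_\star\leq\BKF:=\Phi_d\big(\Tr\hat\rho^2+p^2\big),\qquad
\Phi_d(x):=\frac{1+\sqrt{(d-1)(dx-1)}}{d},
\end{equation}
where $\hat\rho=\E\,\rho$ and $p=\E\sqrt{1-\Tr\rho^2}$. It is obtained by replacing $F$ with the super-fidelity \cite{Miszczak},
\begin{equation}
G(\rho,\sigma)=\Tr\rho\sigma+\sqrt{1-\Tr\rho^2}\sqrt{1-\Tr\sigma^2},
\end{equation}
which satisfies $F\leq G\leq1$. Simulations in \cite{KF} suggest that \eqref{eq:KF} is close to tight and that $\hat\rho$ is close to optimal. We examine both suggestions, and we replace \eqref{eq:KF} by a bound whose accuracy is guaranteed.

\section{Summary of Results}\label{sec:results}

Problem \eqref{eq:problem} has explicit solutions for a qubit \cite{Bagan,KF}, for pure states \cite{KF} and for commuting states \cite{FBK}. Ferrie and Blume-Kohout \cite{FBK} pose the general case as an open problem.

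The closest later work is that of Afham, Kueng and Ferrie \cite{AKF}, who study the \emph{root} fidelity, $g_\star=\max_\sigma\E\sqrt{F(\rho,\sigma)}$. For finite ensembles they give a semidefinite program, fixed-point iterations, and the ``product bound'' $g_\star^2\leq\E\sqrt{F(\rho,\rho')}$. They also propose a state proportional to $(\E\sqrt\rho)^2$ as a heuristic estimator. Convergence rates for such iterations, depending on a condition number, are proved in \cite{BRT,Afham26}. These results bear on \eqref{eq:problem} through $g_\star^2\leq f_\star\leq g_\star$. At high fidelity this leaves a factor of two in the infidelity, even if $g_\star$ is computed exactly.

Since $f$ is concave, $f_\star$ can also be approximated numerically for a finite ensemble. Our subject, as in \cite{KF}, is bounds that are evaluated directly from the current distribution, with no search over states.

\subsection{A bound with guaranteed accuracy}

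The argument of $\Phi_d$ in \eqref{eq:KF} equals $\E\,G(\rho,\rho')$. One part of our main result is that the super-fidelity here can be replaced by the fidelity itself. Put
\begin{equation}
\bar F=\E\,F(\rho,\rho'),\qquad q=\sqrt{\bar F-\Tr\hat\rho^2},\qquad R=\E\sqrt\rho .
\end{equation}
The number $q$ is real because $F(\rho,\rho')\geq\Tr\rho\rho'$. Writing $(\cdot)_+$ for the positive part of a Hermitian matrix, define
\begin{align}
\Bp&=\min_{t\in\mathbb R}\Big\{t+\sqrt{q^2+\Tr(\hat\rho-t\one)_+^2}\Big\},\\
\Br&=\big(\E\,\|\sqrt\rho\,R\|_1^2\big)^{1/3}.
\end{align}
Finally, let $\Bk$ be the norm of the integral operator on $L^2(\mu)$ with kernel $\sqrt{F(\rho,\rho')}$. For particles $\rho_i$ with weights $w_i$, this is the largest eigenvalue of the matrix $\big[\sqrt{w_iw_jF(\rho_i,\rho_j)}\big]$.

\begin{theorem}\label{thm:main}
For every $d$ and every $\mu$, the number $B=\min\{\Bp,\Br,\Bk\}$ has the following properties.
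\begin{enumerate}
\item[(i)] It improves on \eqref{eq:KF}:
\begin{equation}\label{eq:chain}
f_\star\leq B\leq\Phi_d(\bar F)\leq\BKF .
\end{equation}
The last inequality is strict whenever the support of $\mu$ contains two distinct states of rank at least three.
\item[(ii)] The state $\sigma_R=R^2/\Tr R^2$ satisfies $f(\sigma_R)\geq\Br^{3/2}\geq B^{3/2}$. In particular,
\begin{equation}\label{eq:threehalves}
1-B\;\leq\;1-f_\star\;\leq\;1-f(\sigma_R)\;\leq\;\tfrac32\,(1-B).
\end{equation}
\item[(iii)] We have $B=f_\star$ if $d=2$, or if $\mu$ is supported on pure states, on mutually commuting states, or on two states.
\end{enumerate}
\end{theorem}

The constant $3/2$ is sharp for $B$, whereas no finite constant works for $\BKF$ when $d\geq3$ (Section~\ref{sec:examples}). Since $\Phi_d(\bar F)\leq\bar F^{1/2}$ and $F\leq\sqrt F$, the theorem also improves on the bound for $f_\star$ that follows from the product bound. The state $\sigma_R$ is the heuristic estimator of \cite{AKF}, so part (ii) proves that this estimator is near-optimal.

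With $n$ particles, $\sigma_R$ and $\Br$ cost $O(nd^3)$ operations, and they already give the factor $3/2$. The other two bounds use the $n^2$ pairwise fidelities.

\subsection{Concentrated posteriors and the mean estimator}

The factor $3/2$ describes the worst case. Under a rank condition, the relative error of $B$ vanishes as the posterior concentrates.

\begin{theorem}\label{thm:asymptotic}
Suppose that $\mu$ is supported on states of rank at most $r$. Let $\tau$ be any state of rank $r$, and let $\kappa$ be its smallest nonzero eigenvalue. Then
\begin{equation}\label{eq:asymptotic}
0\leq B-f_\star\leq\frac{103}{\kappa}\big(1-f(\tau)\big)^{3/2}.
\end{equation}
Consequently, let $\mu_n$ converge weakly to the point mass at a state $\rho_0$, and let each $\mu_n$ be supported on states of rank at most $\operatorname{rank}\rho_0$. Along this sequence, $B-f_\star=O\big((1-f_\star)^{3/2}\big)$.
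\end{theorem}

The rank condition is automatic if $\rho_0$ has full rank. Nothing is assumed about the shape or the tails of $\mu_n$.

Reading \eqref{eq:chain} backwards settles how good the Bayesian mean is.

\begin{corollary}\label{cor:mean}
For every $d$ and every $\mu$,
\begin{equation}\label{eq:mean}
f(\hat\rho)\geq\bar F\geq f_\star^2+\frac{(1-f_\star)^2}{d-1}.
\end{equation}
For each $d$ and each value of $f_\star$ in $[1/d,1]$, some $\mu$ attains both equalities. Hence $1-f(\hat\rho)\leq2(1-f_\star)$, and the constant $2$ is optimal in every dimension.
\end{corollary}

The equality cases also show that no smaller function of $d$ and $\bar F$ than $\Phi_d(\bar F)$ bounds $f_\star$.

\subsection{A bound from a single moment}

The bound \eqref{eq:KF} needs only averages of fixed functions of $\rho$, which can be accumulated in one pass over the particles. It can be improved under this restriction too. Define a self-adjoint map on the real Hilbert space of Hermitian matrices by
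\begin{equation}
\mathcal M(X)=\tfrac12(\hat\rho X+X\hat\rho)+\E\big[\Tr(\sqrt\rho X)\sqrt\rho-\sqrt\rho X\sqrt\rho\,\big].
\end{equation}
It depends on $\mu$ only through $\E[\sqrt\rho\otimes\sqrt\rho]$.

\begin{theorem}\label{thm:moment}
Let $\lambda$ be the largest eigenvalue of $\mathcal M$, and let $X_0$ be a corresponding eigenvector with $\|X_0\|_2=1$. Then $\sigma_{\mathcal M}=X_0^2$ is a state, and
\begin{equation}\label{eq:moment}
\lambda\leq f(\sigma_{\mathcal M})\leq f_\star\leq\Bm:=\tfrac12(\lambda+\BKF).
\end{equation}
Moreover, $\Bm-f_\star\leq\frac12(\BKF-f_\star)$ and $1-f(\sigma_{\mathcal M})\leq2(1-\Bm)$. If $d=2$, or if $\mu$ is supported on pure states or on mutually commuting states, then $\lambda=f_\star$ and $\sigma_{\mathcal M}$ is optimal.
\end{theorem}

One eigenvalue problem thus yields an optimal estimator in all three cases solved in \cite{Bagan,KF,FBK}. The better of $\sigma_R$ and $\sigma_{\mathcal M}$ is exact in those cases and always within a factor of $3/2$ in infidelity.

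\section{Examples}\label{sec:examples}

\subsection{The super-fidelity bound}

Consider the equiprobable states $\rho_\pm=\one/d\pm\eta\,(|1\rangle\langle1|-|2\rangle\langle2|)$, and let $\eta\to0$ with $d$ fixed. Then $\sqrt{F(\rho_+,\rho_-)}=1-d\eta^2+O(\eta^4)$ and $G(\rho_+,\rho_-)=1-4\eta^2$. For two states we show below that $f_\star=B=\Bk$, which here equals $\frac12(1+\sqrt{F(\rho_+,\rho_-)})$. Since $\Phi_d(1)=1$ and $\Phi_d'(1)=1/2$,
\begin{equation}
1-f_\star=1-B=\tfrac d2\,\eta^2+O(\eta^4),\qquad 1-\BKF=\eta^2+O(\eta^4).
\end{equation}
So \eqref{eq:KF} loses a factor $d/2$ at the center of the state space. Near the boundary the loss is unbounded, and no other formula using the same averages can repair it.

\begin{proposition}\label{prop:nogo}
Fix $d\geq3$ and $k\geq1$. Let $b(\mu)$ be an upper bound on $f_\star$ that is valid for all $\mu$ and depends only on $p$ and $\E\,\rho^{\otimes k}$. For every $C>0$ there is a measure $\mu$ with $1-f_\star>C(1-b(\mu))$.
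\end{proposition}

\begin{proof}
We use measures on the curve $\rho(x)=\operatorname{diag}(\frac{1-x}2,\frac{1-x}2,x,0,\dots,0)$, $x\in[0,\frac12]$, and identify them with measures on this interval. The purity on the curve is at most $1/2$. Hence the constant $1$, the function $\sqrt{1-\Tr\rho(x)^2}$ and the entries of $\rho(x)^{\otimes k}$ span a finite-dimensional space of smooth real functions. Let $h_1,\dots,h_m$ be a basis of this space that is orthonormal for the uniform probability measure $u$.

For small $a>0$, put $\eta=a^{3/2}$ and
\begin{equation*}
\mu=\frac{1-\eta}2(\delta_0+\delta_{2a})+\eta u,\qquad
\nu=(1-\eta)\delta_a+\Big(\eta+\sum_ic_ih_i\Big)u,
\end{equation*}
where $c_i=(1-\eta)\big[\frac12h_i(0)+\frac12h_i(2a)-h_i(a)\big]$. As $c_i=O(a^2)$, the measure $\nu$ is nonnegative for small $a$. Each $h_i$ has the same integral under $\mu$ and $\nu$. Thus $\nu$ is a probability measure and $b(\mu)=b(\nu)$. The estimate $\rho(a)$ shows that $b(\nu)\geq1-\eta$.

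On the other hand, $F(\rho(0),\rho(2a))=1-2a$. For the measure $\mu$, Corollary~\ref{cor:mean} therefore gives $1-f_\star\geq(1-\bar F)/2\geq(1-\eta)^2a/2$. This exceeds $C\eta$ when $a$ is small.
\end{proof}

\subsection{Sharpness of the constant $3/2$}

Let $\gamma_1,\dots,\gamma_6$ be anticommuting Hermitian unitaries on $\mathbb C^8$. Choose $P$ uniformly among the twelve rank-four projections $(\one\pm\gamma_j)/2$, and set
\begin{equation}
\rho=(1-\eta)\oplus\tfrac\eta4P\quad\text{on }\mathbb C\oplus\mathbb C^8 .
\end{equation}
Then $R=\sqrt{1-\eta}\oplus\frac{\sqrt\eta}4\one$ and $\|\sqrt\rho R\|_1=\Tr R^2=1-\eta/2$. It follows that $\Br=(1-\eta/2)^{2/3}$ and $f(\sigma_R)=1-\eta/2$.

To find $f_\star$, write $\sqrt\rho=Z\sqrt T$ with $T=1\oplus2P$ and $Z=\sqrt{1-\eta}\oplus\sqrt{\eta/8}\,P$. Cauchy--Schwarz gives $F(\rho,\sigma)\leq\|Z\|_2^2\Tr T\sigma$. Since $\|Z\|_2^2=1-\eta/2$ and $\E\,T=\one$, we get $f_\star=1-\eta/2$.

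Projections belonging to different $\gamma_j$ satisfy $PP'P=P/2$. Therefore
\begin{equation*}
c:=\tfrac14\,\E\|PP'\|_1=\frac{1+10/\sqrt2}{12}>\frac23,\qquad q^2=2c\eta+O(\eta^2).
\end{equation*}
Testing the integral operator on the constant function gives $\Bk\geq1-(1-c)\eta$. Lemma~\ref{lem:scalar} below, with $\sigma=(1-c\eta)\oplus\frac{c\eta}8\one$, gives $\Bp\geq1-(1-c)\eta-O(\eta^2)$. Hence $B=\Br=1-\eta/3+O(\eta^2)$ for small $\eta$, and $(1-f_\star)/(1-B)\to3/2$. These measures concentrate at a pure state, so the rank condition in Theorem~\ref{thm:asymptotic} cannot be dropped.

The exponent in $f(\sigma_R)\geq f_\star^{3/2}$ is also optimal if it is to be independent of $d$. Take orthogonal pure states, one of weight $x$ and $m=\lceil x^{-3/2}\rceil$ of weight $(1-x)/m$. Then $f_\star=x$, while $f(\sigma_R)=\Tr\hat\rho^3/\Tr\hat\rho^2\sim2x^{3/2}$ as $x\to0$.

\section{Proofs}\label{sec:proofs}

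We use the standard facts that $F$ is continuous, concave in each argument, and nondecreasing under quantum channels \cite{Jozsa,Watrous}. Whenever we choose a unitary in a polar decomposition depending on $\rho$, we choose it measurably. This is possible by the measurable selection theorem, since the admissible unitaries form nonempty compact sets with closed graph.

\subsection{Auxiliary inequalities}

The first lemma is known \cite{ANSV}.

\begin{lemma}\label{lem:holder}
For positive semidefinite matrices $A$ and $C$,
\begin{equation*}
\Tr AC\leq\|AC\|_1\leq\big(\Tr(AC)\,\|A\|_2\|C\|_2\big)^{1/2}.
\end{equation*}
In particular, $F(\rho,\sigma)\leq\Tr\sqrt\rho\sqrt\sigma$.
\end{lemma}

\begin{proof}
The first inequality is clear. The second is H\"older's inequality in the form $\|AC\|_1\leq\|A^{1/2}\|_4\|A^{1/2}C^{1/2}\|_2\|C^{1/2}\|_4$.
\end{proof}

The next lemma is the product bound of \cite{AKF}, stated without normalization.

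\begin{lemma}\label{lem:product}
Let $A,A'$ be independent copies of a bounded random positive semidefinite matrix, and let $C\geq0$ be fixed. Then $\E\|AC\|_1\leq\|C\|_2\,(\E\|AA'\|_1)^{1/2}$.
\end{lemma}

\begin{proof}
Choose a unitary $U=U(A)$ with $\|AC\|_1=\Tr UAC$, and put $U'=U(A')$. Then $\E\|AC\|_1=\Tr(\E[UA]\,C)\leq\|\E[UA]\|_2\|C\|_2$. By independence, $\|\E[UA]\|_2^2=\E\Tr(UAA'U'^*)\leq\E\|AA'\|_1$.
\end{proof}

\begin{lemma}\label{lem:amplitudes}
If $M,Y$ are $d\times r$ matrices with $MM^*=\rho$ and $YY^*=\sigma$, then $\|M^*Y\|_1^2=F(\rho,\sigma)$. Moreover, choose such a matrix $M_\rho$ measurably for each $\rho$ in the support of $\mu$, and regard it as a unit vector for the Hilbert--Schmidt inner product. Then the density operator $W=\E\,|M_\rho\rangle\langle M_\rho|$ satisfies $\|W\|_\infty\leq f_\star$.
\end{lemma}

\begin{proof}
The matrices $(M^*Y)^*(M^*Y)=Y^*\rho Y$ and $\sqrt\rho\,\sigma\sqrt\rho$ have the same nonzero eigenvalues, which gives the first claim. If $\|Y\|_2=1$, then $YY^*$ is a state and $\langle Y|W|Y\rangle=\E|\Tr M_\rho^*Y|^2\leq f(YY^*)\leq f_\star$.
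\end{proof}

Solving the definition of $\Phi_d$ for its argument shows that, for $x,z\geq1/d$,
\begin{equation}\label{eq:inverse}
z=\Phi_d(x)\quad\Longleftrightarrow\quad x=z^2+\frac{(1-z)^2}{d-1}.
\end{equation}
In particular $\Phi_d(x)\leq\sqrt x$. The last lemma refines the optimization step of \cite{KF} by keeping the constraint $\sigma\geq0$.

\begin{lemma}\label{lem:scalar}
For every $y\geq0$ and every state $\sigma$,
\begin{equation*}
\Tr\hat\rho\sigma+y\sqrt{1-\Tr\sigma^2}\;\leq\;\min_{t\in\mathbb R}\Big\{t+\sqrt{y^2+\Tr(\hat\rho-t\one)_+^2}\Big\}\;\leq\;\Phi_d\big(\Tr\hat\rho^2+y^2\big).
\end{equation*}
\end{lemma}

\begin{proof}
The minimum exists because the expression in braces is continuous and tends to infinity as $|t|\to\infty$. For every $t$ we have $\Tr\hat\rho\sigma\leq t+\|(\hat\rho-t\one)_+\|_2\|\sigma\|_2$. Cauchy--Schwarz in $\mathbb R^2$ now gives the first inequality.

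For the second, put $x=\Tr\hat\rho^2+y^2\geq1/d$ and $t=1/d-s$. Dropping the positive part bounds the expression in braces by $1/d-s+\sqrt{x-1/d+ds^2}$. At $s=\sqrt{(x-1/d)/(d(d-1))}$ this equals $\Phi_d(x)$.
\end{proof}

\subsection{Fidelity and the exterior square}

For a $d\times d$ matrix $Y$, let $\wedge^2Y$ be the restriction of $Y\otimes Y$ to the antisymmetric subspace. This operation preserves products, adjoints and positivity, and $2\Tr\wedge^2Y=(\Tr Y)^2-\Tr Y^2$. If $Y$ has singular values $s_i$, then $\wedge^2Y$ has singular values $s_is_j$ with $i<j$. Therefore $\|Y\|_1^2=\|Y\|_2^2+2\|\wedge^2Y\|_1$.

Put $\omega_\rho=\sqrt2\,\wedge^2\!\sqrt\rho\geq0$, so that $\|\omega_\rho\|_2^2=1-\Tr\rho^2$. Taking $Y=\sqrt\rho\sqrt\sigma$ gives
\begin{equation}\label{eq:wedge}
F(\rho,\sigma)=\Tr\rho\sigma+\|\omega_\rho\omega_\sigma\|_1,\qquad
G(\rho,\sigma)=\Tr\rho\sigma+\|\omega_\rho\|_2\|\omega_\sigma\|_2 .
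\end{equation}
These identities appear in \cite{Miszczak} in terms of elementary symmetric functions. The operator form shows that the nonlinear part of the squared fidelity is itself an unnormalized root fidelity. We can therefore apply Lemmas~\ref{lem:holder} and~\ref{lem:product} to that part alone.

\subsection{Proof of Theorem~\ref{thm:main}}

\emph{The bound $\Bp$.} By \eqref{eq:wedge} and independence, $\E\|\omega_\rho\omega_{\rho'}\|_1=\bar F-\Tr\hat\rho^2=q^2$. Lemma~\ref{lem:product} with $A=\omega_\rho$ and $C=\omega_\sigma$ yields
\begin{equation}
f(\sigma)=\Tr\hat\rho\sigma+\E\|\omega_\rho\omega_\sigma\|_1\leq\Tr\hat\rho\sigma+q\sqrt{1-\Tr\sigma^2}.
\end{equation}
Lemma~\ref{lem:scalar} gives $f_\star\leq\Bp\leq\Phi_d(\bar F)$. Since $F\leq G$ and $\Phi_d$ is strictly increasing, $\Phi_d(\bar F)\leq\BKF$.

\emph{Strictness.} Let $\rho_1,\rho_2$ have rank at least three, and suppose that $F(\rho_1,\rho_2)=G(\rho_1,\rho_2)$. By \eqref{eq:wedge} and Lemma~\ref{lem:holder}, $\Tr\omega_{\rho_1}\omega_{\rho_2}=\|\omega_{\rho_1}\|_2\|\omega_{\rho_2}\|_2$. These two nonzero matrices are thus proportional, so $\wedge^2\rho_1=c\wedge^2\!\rho_2$ for some $c>0$.

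The range of $\wedge^2\rho_i$ is the exterior square of the range of $\rho_i$, so the two states have the same range. On that range, the eigenvalues $x_j>0$ of $\rho_2^{-1/2}\rho_1\rho_2^{-1/2}$ satisfy $x_jx_k=c$ for all $j\neq k$. There are at least three of them, so they are all equal, and normalization gives $\rho_1=\rho_2$.

If the support contains two distinct states of rank at least three, continuity therefore gives $F<G$ on a set of positive $\mu\otimes\mu$ measure. Hence $\Phi_d(\bar F)<\BKF$.

\emph{The bound $\Bk$.} Fix $\sigma$ and put $w(\rho)=\sqrt{F(\rho,\sigma)}$, so that $\E\,w^2=f(\sigma)$. Lemma~\ref{lem:product} with $A=w(\rho)\sqrt\rho$ and $C=\sqrt\sigma$ gives
\begin{equation*}
f(\sigma)^2\leq\E\big[w(\rho)w(\rho')\sqrt{F(\rho,\rho')}\big]\leq\Bk\,f(\sigma).
\end{equation*}
Hence $f_\star\leq\Bk$.

\emph{The bound $\Br$.} Regard the complex $d\times d$ matrices as a real Hilbert space with inner product $\re\Tr Y^*Z$. The function
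\begin{equation*}
N(Y)=\big(\E\|\sqrt\rho\,Y\|_1^2\big)^{1/2}
\end{equation*}
is a seminorm on this space. By Lemma~\ref{lem:amplitudes}, $N(Y)^2=f(YY^*)$ whenever $\|Y\|_2=1$. So $N(Y)\leq\sqrt{f_\star}\,\|Y\|_2$ for all $Y$, with equality at $X=\sqrt{\sigma_\star}$, where $\sigma_\star$ is any optimal state.

By the Hahn--Banach theorem there is a matrix $Z$ such that $\re\Tr Z^*Y\leq N(Y)$ for all $Y$, with equality at $Y=X$. Then $\|Z\|_2\leq\sqrt{f_\star}$ and $\re\Tr Z^*X=\sqrt{f_\star}$. Since $\|X\|_2=1$, the equality case of Cauchy--Schwarz forces $Z=\sqrt{f_\star}\,X$. Thus
\begin{equation}\label{eq:support}
N(Y)\geq\sqrt{f_\star}\,\re\Tr XY\qquad\text{for all }Y.
\end{equation}
This is an analogue of the smoothness inequality for Bures--Wasserstein barycenters used in \cite{CMRS}.

Although $X$ is unknown, its overlap with $R$ is controlled by Lemma~\ref{lem:holder}:
\begin{equation*}
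\Tr XR=\E\Tr\sqrt{\sigma_\star}\sqrt\rho\geq\E\,F(\rho,\sigma_\star)=f_\star .
\end{equation*}
Taking $Y=R$ in \eqref{eq:support} gives $\Br^{3/2}=N(R)\geq f_\star^{3/2}$. This completes the proof of (i).

\emph{The estimator.} We have $\Tr R^2=\E\Tr\sqrt\rho R\leq\E\|\sqrt\rho R\|_1\leq N(R)$. Therefore
\begin{equation*}
f(\sigma_R)=\frac{N(R)^2}{\Tr R^2}\geq N(R)=\Br^{3/2}\geq B^{3/2}.
\end{equation*}
Together with $1-B^{3/2}\leq\frac32(1-B)$, this proves (ii).

\emph{Exactness.} If $\mu$ is supported on pure states, then $q=0$ and $f(\sigma)=\Tr\hat\rho\sigma$. The choice $t=\|\hat\rho\|_\infty$ gives $\Bp\leq\|\hat\rho\|_\infty=f_\star$.

If $d=2$, we follow \cite{Bagan} and map a state with Bloch vector $v$ to $u_\rho=(v,\sqrt{1-|v|^2})$. This is a bijection onto a closed unit hemisphere of $\mathbb R^4$, and $F(\rho,\sigma)=\frac12(1+u_\rho\cdot u_\sigma)$. Hence $f_\star=\frac12(1+|\E\,u_\rho|)=\Phi_2(\bar F)$.

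In the two remaining cases there are matrices $M_\rho$ as in Lemma~\ref{lem:amplitudes} with $\Tr M_\rho^*M_{\rho'}=\sqrt{F(\rho,\rho')}$ on the whole support. For commuting states, take $M_\rho=\sqrt\rho$. For two states, take $\sqrt{\rho_1}$ and $\sqrt{\rho_2}\,U$, where the unitary $U$ makes $\sqrt{\rho_1}\sqrt{\rho_2}\,U$ positive semidefinite. Define $Vh=\E[h(\rho)M_\rho]$ for $h\in L^2(\mu)$. Then $V^*V$ has kernel $\sqrt F$ and $VV^*=W$. So $\Bk=\|W\|_\infty\leq f_\star$, which proves (iii). \qed

\medskip
The same argument covers the root fidelity studied in \cite{AKF}. Use the seminorm $N_1(Y)=\E\|\sqrt\rho\,Y\|_1$, and let $X$ be the square root of a state attaining $g_\star$. Lemma~\ref{lem:holder} and Jensen's inequality give $N_1(R)\geq g_\star\Tr XR\geq g_\star^3$. Since $\Tr R^2\leq N_1(R)$, we obtain $\E\sqrt{F(\rho,\sigma_R)}=N_1(R)/\|R\|_2\geq g_\star^{3/2}$.

\subsection{Proofs of Corollary~\ref{cor:mean} and Theorem~\ref{thm:asymptotic}}

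\begin{proof}[Proof of Corollary~\ref{cor:mean}]
Concavity gives $f(\hat\rho)\geq\E f(\rho')=\bar F$. Since $1/d\leq f(\one/d)\leq f_\star\leq\Phi_d(\bar F)$, the second inequality follows from \eqref{eq:inverse}.

For $z\in[1/d,1]$, take the $d$ pure states of an orthonormal basis with weights $z,\frac{1-z}{d-1},\dots,\frac{1-z}{d-1}$. Then $f_\star=z$ and $f(\hat\rho)=\bar F=\Tr\hat\rho^2=z^2+(1-z)^2/(d-1)$.

With $\varepsilon=1-f_\star$, the sharp inequality thus reads $1-f(\hat\rho)\leq2\varepsilon-\frac d{d-1}\varepsilon^2$. Letting $\varepsilon\to0$ shows that the constant $2$ is optimal.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:asymptotic}]
The idea is that purifications aligned with $\tau$ are almost aligned with each other. Put $\eta=1-f(\tau)$. Fix a $d\times r$ matrix $X$ with $XX^*=\tau$, so that $X^*X\geq\kappa\one$. For each $\rho$ in the support, choose a $d\times r$ matrix $M$ with $MM^*=\rho$. After multiplying $M$ on the right by a unitary, we may assume $M^*X\geq0$. Write $D=M-X$ and $x=\|D\|_2$. By Lemma~\ref{lem:amplitudes},
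\begin{equation}\label{eq:xsquare}
\E\,x^2=2-2\,\E\sqrt{F(\rho,\tau)}\leq2\eta .
\end{equation}
Primes denote the same objects for $\rho'$. Set $Q=M^*M'$ and $\Delta=\|Q\|_1-\re\Tr Q\geq0$. We claim that
\begin{equation}\label{eq:defect}
\Delta\leq\frac{18}\kappa\big(x^2x'+xx'^2\big).
\end{equation}

Suppose first that $x>\sqrt\kappa/3$. We have $Q=M^*X+M^*D'$, where $M^*X\geq0$ and $\|M^*D'\|_1\leq x'$. Hence $\Delta\leq2x'\leq18x^2x'/\kappa$. The case $x'>\sqrt\kappa/3$ is symmetric.

Now suppose that $x,x'\leq\sqrt\kappa/3$. Write $Q=H+iJ$ with $H,J$ Hermitian. In the expansion
\begin{equation*}
Q=M^*X+X^*M'-X^*X+D^*D',
\end{equation*}
the first three terms are Hermitian. So $\|J\|_2\leq\|D^*D'\|_2\leq xx'$. For every unit vector $v$,
\begin{equation*}
\langle v,Hv\rangle=\big|Xv+\tfrac12(D+D')v\big|^2-\big|\tfrac12(D-D')v\big|^2\geq\frac{4\kappa}9-\frac\kappa9=\frac\kappa3 .
\end{equation*}
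Factor $Q=H^{1/2}(H^{-1/2}Q)$ and note that $Q^*H^{-1}Q=H+JH^{-1}J$. This gives
\begin{equation*}
\|Q\|_1\leq\tfrac12\Tr H+\tfrac12\Tr Q^*H^{-1}Q\leq\Tr H+\frac3{2\kappa}\,x^2x'^2 .
\end{equation*}
Since $\Tr H=\re\Tr Q$ and $x'\leq1$, this proves \eqref{eq:defect}.

Independence, Jensen's inequality and \eqref{eq:xsquare} now give
\begin{equation*}
\E\Delta\leq\frac{36}{\kappa}(2\eta)^{3/2}\leq\frac{102}{\kappa}\,\eta^{3/2}.
\end{equation*}
Since $\|Q\|_1\leq1$, we have $F(\rho,\rho')=\|Q\|_1^2\leq|\Tr Q|^2+2\Delta$. With $W$ as in Lemma~\ref{lem:amplitudes}, averaging yields $\bar F\leq\Tr W^2+2\,\E\Delta$.

Let $w=\|W\|_\infty\leq f_\star$. If $w\geq1/2$, then $\Tr W^2\leq w^2+(1-w)^2\leq f_\star^2+(1-f_\star)^2$. If $w<1/2$, then $\Tr W^2\leq w<1/2\leq f_\star^2+(1-f_\star)^2$. In both cases,
\begin{equation*}
B\leq\bar F^{1/2}\leq\frac{1+\bar F}2\leq f_\star+(1-f_\star)^2+\E\Delta .
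\end{equation*}
Finally $(1-f_\star)^2\leq\eta^2\leq\eta^{3/2}/\kappa$, and \eqref{eq:asymptotic} follows.

For the second claim, let $r=\operatorname{rank}\rho_0$, and use a subscript $n$ for quantities belonging to $\mu_n$. By uniform continuity of $F$, the functions $f_n$ converge uniformly to $F(\rho_0,\cdot)$. In particular $f_{\star,n}\to1$. The $\mu_n$-average of $f_n$ is $\bar F_n\geq f_{\star,n}^2$, so some $\tau_n$ in the support of $\mu_n$ has $1-f_n(\tau_n)\leq2(1-f_{\star,n})$. It follows that $F(\rho_0,\tau_n)\to1$, that is, $\tau_n\to\rho_0$. For large $n$, the state $\tau_n$ therefore has rank exactly $r$, and its smallest nonzero eigenvalue is bounded away from zero. Now apply \eqref{eq:asymptotic} with $\tau=\tau_n$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:moment}}

Define $L(\rho,\sigma)=\Tr\rho\sigma+\Tr\omega_\rho\omega_\sigma$. Apply Lemma~\ref{lem:holder} to $\omega_\rho$ and $\omega_\sigma$, and bound the geometric mean by the arithmetic mean. In view of \eqref{eq:wedge}, this gives
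\begin{equation}\label{eq:LFG}
L\leq F\leq\tfrac12(L+G)\leq G .
\end{equation}

For Hermitian $X$,
\begin{equation*}
\Tr X\mathcal M(X)=\Tr\hat\rho X^2+2\,\E\Tr\big[(\wedge^2\sqrt\rho)(\wedge^2X)\big].
\end{equation*}
Since $\wedge^2X\leq|\wedge^2X|=\wedge^2|X|$, this form does not decrease when $X$ is replaced by $|X|$. At $X=\sqrt\sigma$ it equals $\E\,L(\rho,\sigma)$. Hence
\begin{equation*}
\lambda=\max_{\sigma\in\mathcal S}\E\,L(\rho,\sigma)=\E\,L(\rho,\sigma_{\mathcal M}).
\end{equation*}
Lemma~\ref{lem:scalar} with $y=p$ gives $\E\,G(\rho,\sigma)\leq\BKF$ for all $\sigma$. Averaging \eqref{eq:LFG} now proves \eqref{eq:moment}. The next two inequalities in the theorem follow from $\lambda\leq f_\star$ and from $\BKF\leq1$, respectively.

By \eqref{eq:wedge}, $L(\rho,\sigma)=F(\rho,\sigma)$ whenever $\omega_\rho$ and $\omega_\sigma$ commute. This always holds for $d=2$, where they are scalars, and for pure $\rho$, where $\omega_\rho=0$. If the support of $\mu$ consists of commuting states, dephasing in a common eigenbasis fixes each of them and so does not decrease $f$. Some optimal state then commutes with the whole support. In each of the three cases, $\lambda\geq f_\star$. \qed

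\section{Geometric interpretation of the factor two}\label{sec:geometry}

Call $K:\mathcal S\times\mathcal S\to\mathbb R$ a \emph{spherical majorant} if $K\geq F$ and $K(\rho,\sigma)=\langle\Gamma(\rho),\Gamma(\sigma)\rangle$ for some map $\Gamma$ into the unit sphere of a real Hilbert space. Averaging such a function over $\rho$ requires only the vector $\E\,\Gamma(\rho)$. The super-fidelity is the example $\Gamma(\rho)=(\rho,\|\omega_\rho\|_2)$. The function $(L+G)/2$ behind Theorem~\ref{thm:moment} is another, and its worst-case accuracy is the best possible.

\begin{proposition}\label{prop:geometry}
The function $K_0=(L+G)/2$ is a spherical majorant with $1-K_0\geq\frac12(1-F)$. For $d\geq3$, no spherical majorant satisfies $1-K\geq c\,(1-F)$ with a constant $c>1/2$.
\end{proposition}

The second claim transfers to qutrits the known fact that $\mathbb R^2/\{\pm1\}$ has Euclidean distortion $\sqrt2$ \cite{CIM,BDMQV}. We include a direct proof.

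\begin{proof}
For the first claim, take $\Gamma(\rho)=(\rho,\ \omega_\rho/\sqrt2,\ \|\omega_\rho\|_2/\sqrt2)$ and use \eqref{eq:LFG} together with $G\leq1$.

For the second, fix $n\geq2$ and put $\theta=\pi/(2n)$. For $j\in\mathbb Z_{2n}$, let
\begin{equation*}
\rho_j=(1-\eta)|0\rangle\langle0|+\eta|v_j\rangle\langle v_j|,\qquad |v_j\rangle=\cos(j\theta)|1\rangle+\sin(j\theta)|2\rangle .
\end{equation*}
Then $\sqrt{F(\rho_j,\rho_k)}=1-\eta+\eta|\cos((j-k)\theta)|$. Expand $\Gamma_j=\Gamma(\rho_j)$ in a Fourier series on $\mathbb Z_{2n}$. On a nonconstant mode $k$, the difference over $n$ steps has squared multiplier at most $4$. The difference over one step has squared multiplier $4\sin^2(k\theta)\geq4\sin^2\theta$. Hence
\begin{equation*}
\sum_j\|\Gamma_{j+n}-\Gamma_j\|^2\leq\frac1{\sin^2\theta}\sum_j\|\Gamma_{j+1}-\Gamma_j\|^2 .
\end{equation*}
Since $\|\Gamma(\rho)-\Gamma(\sigma)\|^2=2(1-K)\leq2(1-F)$, some $j$ satisfies
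\begin{equation*}
\frac{1-K(\rho_j,\rho_{j+n})}{1-F(\rho_j,\rho_{j+n})}\leq\frac{1-(1-\eta+\eta\cos\theta)^2}{\big(1-(1-\eta)^2\big)\sin^2\theta}.
\end{equation*}
As $\eta\to0$, the right-hand side tends to $1/(1+\cos\theta)$. This tends to $1/2$ as $n\to\infty$.
\end{proof}

For the uniform measure on the pair found in this proof, $1-f_\star\sim(1-F)/4$ and $1-\Phi_d(\E\,K(\rho,\rho'))\sim(1-K)/4$ as $\eta\to0$. So substituting a better spherical majorant for $G$ in \eqref{eq:KF} can never guarantee a factor below two. Theorem~\ref{thm:main} gets past this limit because $\Br$ first extracts the matrix $R$ from the distribution and then averages a function that depends on $R$.

\section{Conclusion}

The optimal average infidelity of any distribution of states is determined to within a factor of $3/2$ by an explicit expression, and the normalized square of $\E\sqrt\rho$ attains this accuracy. The bound improves on the super-fidelity bound and is exact for qubits, pure states, commuting states and pairs of states. Its relative error vanishes when the posterior concentrates at a state of full rank. The near-optimality of the Bayesian mean, observed numerically in \cite{KF}, holds for every distribution with the sharp factor two.

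We have not found a closed form for the exact Bayes estimator in general. Also, while $3/2$ is the exact worst-case factor for the bound $B$, we do not know whether the infidelity of $\sigma_R$ obeys a smaller one.

\end{document}
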